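# Finite-time stabilization by time-invariant Lipschitz feedback: delay controllers and the overhead crane with a flexible cable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time stabilization of an ODE is usually obtained from a feedback that is either non-Lipschitz or time-varying. We prove that neither feature is needed if the feedback may use the recent past of the state. A $C^1$ control system can be locally stabilized, with a settling time common to all small initial histories, by a time-invariant Lipschitz delay feedback if and only if its linearization is controllable. The delay and the settling time can be arbitrarily small, and the result is global for linear systems. In the linear PDE-ODE model of an overhead crane, the cable itself stores the required past. The crane, with or without load inertia, is thus stopped in any prescribed time exceeding one round trip of the waves by a memoryless law, which is the sum of a linear angular velocity term and a globally Lipschitz function of the state. In both settings, the Lipschitz function cannot be differentiable at the origin.

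**2020 Mathematics Subject Classification:** 93D40, 93D15, 93C20, 93C23.

**Keywords:** Finite-time stability; Lipschitz feedback; PDE-ODE system; delay equation; wave equation; flatness.

## 1. INTRODUCTION

### 1.1. Two mechanisms for finite-time stability

A nonzero solution of a Lipschitz ODE never reaches an equilibrium at the origin, by backward uniqueness. Finite-time controllers for ODEs therefore use fractional powers or other non-Lipschitz terms [4, 5, 9, 19], or gains that blow up at a given time [21]. A hyperbolic PDE, on the other hand, can be brought to rest by a linear boundary feedback, because waves can leave the domain [6].

For a hybrid PDE-ODE system it is natural to use both mechanisms, one for each part, as was done for the crane in [3, 22]. We ask whether the non-Lipschitz part is necessary.

### 1.2. Crane model

A platform at position $X_{\rm p}(t)$ carries a cable of unit length with a load at its lower end $s=0$. For small displacements, the horizontal position $y(s,t)$ of the cable obeys

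$$
\begin{aligned}
&y_{tt}-(d(s)y_s)_s=0, && 0<s<1,\\
&y_s(0,t)=\gamma\,y_{tt}(0,t),\\
&y(1,t)=X_{\rm p}(t),\qquad \ddot X_{\rm p}(t)=U(t).
\end{aligned}\tag{1.1}
$$

We assume that $d\in C^\infty([0,1])$ is positive and that $\gamma\ge0$. The model of [22] has the affine tension $d(s)=gs+gm/\rho$ and neglects the inertia of the load, so that $\gamma=0$. Keeping that inertia gives $\gamma=1/g$.

The angle at the platform and the travel time of the waves are
$$
\theta(t):=y_s(1,t),\qquad \tau:=\int_0^1 d(s)^{-1/2}\,ds .
$$
The state is $\mathbf y(t):=(y(\cdot,t),y_t(\cdot,t))$. Its traces at $s=1$ are $X_{\rm p}$ and $\dot X_{\rm p}$. The state space $\mathcal H$ is $H^2(0,1)\times H^1(0,1)$ if $\gamma>0$, and the subspace defined by $y_s(0)=0$ if $\gamma=0$. We write the control as

$$
U(t)=-\sqrt{d(1)}\,\dot\theta(t)+W(t).\tag{1.2}
$$

An angular velocity term is also present in [2, 3, 22]. Proposition 6.1 explains why it cannot simply be dropped.

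### 1.3. Earlier control results for the crane

Asymptotic stabilization goes back to [1]. Exponential stabilization was obtained in [2], and the load dynamics was included in [16]. Petit and Rouchon [18] parametrized the motions of the cable by those of its lower end. Recently, Krstic [14] assigned an arbitrary exponential decay rate to the chain without load.

Finite-time stabilization was addressed by d'Andréa-Novel, Moyano and Rosier [3] for a constant tension, and by Wijnand, d'Andréa-Novel and Rosier [22] for an affine one. Both designs force an auxiliary variable to follow a second-order ODE with fractional powers. The feedback is not Lipschitz at the origin, and the settling time depends on the initial state.

### 1.4. Finite-time stabilization by delayed feedback

Delay equations need not have backward uniqueness. Karafyllis [13] exploited this to stabilize triangular systems in finite time by a locally Lipschitz, *time-varying* distributed delay feedback. Related designs include act-and-wait control [12] and the smooth periodic delayed feedback of Zhou, Michiels and Chen [24]. These are the results closest to ours; see also [23] for prescribed-time output feedback with delays.

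The controllers of [12, 13, 24] read an external clock. Adding that clock to the state does not give a finite-time stable autonomous system, since the clock never comes to rest. For autonomous delay systems, the constructions in [7, 17] use non-Lipschitz terms. We know of no earlier finite-time stable autonomous retarded equation with a Lipschitz right-hand side.

### 1.5. Notation and notion of stability

The history of a function $x$ at time $t$ is $x[t](r):=x(t+r)$ for $-h\le r\le0$, the length $h$ being given by the context. Unless stated otherwise, histories carry the supremum norm. We write $a^\pm:=\max(\pm a,0)$.

A time-invariant system is *stable in time $T$* if the origin is Lyapunov stable and all solutions vanish for $t\ge T$. It is *locally* stable in time $T$ if the last requirement holds for all sufficiently small initial data. For a delay equation, the initial datum is an arbitrary continuous history. The memory of the controller is thus never initialized.

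### 1.6. Aim and structure of the paper

We prove two main results.

* A $C^1$ finite-dimensional system can be made locally stable in some time $T$ by a time-invariant Lipschitz delay feedback if and only if its linearization is controllable. Any $T>0$ and any delay can then be used. For linear systems the result is global (Theorem 4.3).
* For every $T>2\tau$, the crane (1.1)-(1.2) is made stable in time $T$ by a law $W=\mathcal F(\mathbf y)$ with $\mathcal F$ globally Lipschitz on $\mathcal H$. Disturbances and measurement errors act with a linear gain and are forgotten after the time $T$ (Theorem 5.1).

Corollary 5.2 gives a version with finite memory that measures only $X_{\rm p}$ and $\theta$, the measurements suggested at the end of [22].

The idea is to let the trajectory serve as its own clock. A default feedback forces every surviving solution to oscillate. A certain sign pattern in the history then triggers a maneuver that steers the state to zero. Since the feedback is continuous, a faint pattern can only trigger a partial maneuver, and partial maneuvers might recur forever. We design them so that their net effect is to multiply the state by a positive number. The oscillation then keeps its phase, and a full maneuver follows within a bounded time.

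Section 2 reduces the crane to a chain of integrators together with its history. Section 3 constructs the oscillation. Section 4 treats finite-dimensional systems, and Section 5 treats the crane. Section 6 shows what cannot be improved, and Section 7 concludes.

## 2. Derivation of a delay system

The reduction below follows the flatness approach of [18]; see also [20]. We include the proof because the exact function spaces matter here.

### 2.1. First transformation

Let
$$
\xi(s):=\int_0^s d^{-1/2},\qquad Z(\xi(s)):=\big(d(s)/d(0)\big)^{1/4},\qquad Y(\xi,t):=Z(\xi)\,y(s,t).
$$
Denote by $p(t):=y(0,t)$ the position of the load, and set $\gamma_0:=\gamma\sqrt{d(0)}$. The first two equations of (1.1) become

$$
Y_{tt}=Y_{\xi\xi}-\frac{Z''}{Z}Y,\qquad Y(0,t)=p(t),\qquad Y_\xi(0,t)=Z'(0)p(t)+\gamma_0\ddot p(t).\tag{2.1}
$$

### 2.2. Second transformation

We use the classical transformation operators [15, §1.2]. The solution of the PDE in (2.1) with Cauchy data $Y(0,\cdot)=p$ and $Y_\xi(0,\cdot)=p_1$ is

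$$
Y(\xi,t)=\frac{p(t+\xi)+p(t-\xi)}2+\int_{-\xi}^{\xi}\big(L_1(\xi,r)p(t+r)+L_2(\xi,r)p_1(t+r)\big)\,dr.\tag{2.2}
$$

The kernels are smooth on $\{|r|\le\xi\le\tau\}$ and even in $r$, with $L_1(0,0)=0$ and $L_2(\xi,\xi)=1/2$. Inserting the data of (2.1) and integrating by parts twice, we get

$$
\begin{aligned}
Y(\xi,t)={}&\frac{\gamma_0}2\big(\dot p(t+\xi)-\dot p(t-\xi)\big)+a(\xi)\big(p(t+\xi)+p(t-\xi)\big)\\
&+\int_{-\xi}^{\xi}L(\xi,r)p(t+r)\,dr .
\end{aligned}\tag{2.3}
$$

Here $a$ and $L$ are smooth, $L$ is even in $r$, and $a(0)=1/2$. If $\gamma=0$, then $a\equiv1/2$ and $2L(0,0)=Z'(0)$.

For the crane, set $n:=2$ if $\gamma=0$ and $n:=3$ if $\gamma>0$. Let $S$ map $p|_{[-\tau,\tau]}$ to the state $\mathbf y(0)$ given by (2.3).

For $W\in L^2_{\rm loc}$, a *solution* of (1.1)-(1.2) is a function $y\in C(\mathbb R_+;H^2)\cap C^1(\mathbb R_+;H^1)$ that satisfies, in the sense of distributions, the first two equations of (1.1) and

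$$
\frac{d}{dt}\Big(y_t(1,t)+\sqrt{d(1)}\,y_s(1,t)\Big)=W(t).\tag{2.4}
$$

**Proposition 2.1.** *The map $S$ is an isomorphism from $H^n(-\tau,\tau)$ onto $\mathcal H$. There are a constant $c_*>0$ and a continuous linear form $\Lambda$ on $C^{n-1}([-\tau,\tau])$ with the following property. For $\mathbf y^0\in\mathcal H$ and $W\in L^2_{\rm loc}(\mathbb R_+)$, the unique solution issued from $\mathbf y^0$ is $\mathbf y(t)=S\big(p(t+\cdot)\big)$, where*

$$
c_*\,p^{(n)}(t+\tau)+\Lambda\big(p(t+\cdot)\big)=W(t),\qquad p|_{[-\tau,\tau]}=S^{-1}\mathbf y^0.\tag{2.5}
$$

*Moreover, for $0\le t\le T$,*

$$
\|\mathbf y(t)\|_{\mathcal H}+\|X_{\rm p}\|_{H^2(0,t)}+\|\theta\|_{H^1(0,t)}\le C_T\big(\|\mathbf y^0\|_{\mathcal H}+\|W\|_{L^2(0,t)}\big).\tag{2.6}
$$

*Proof.* Let $g_0$ and $g_1$ be the even parts of $p$ and $\dot p$. The map $p\mapsto(g_0,g_1)$ identifies $H^n(-\tau,\tau)$ with the pairs in $H^n(0,\tau)\times H^{n-1}(0,\tau)$ such that $g_0'(0)=0$ and, if $n=3$, $g_1'(0)=0$. By (2.3), $Y(\cdot,0)=\mathcal Vg_0$ and $Y_t(\cdot,0)=\mathcal Vg_1$, where
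$$
\mathcal Vg(\xi):=\gamma_0g'(\xi)+2a(\xi)g(\xi)+2\int_0^\xi L(\xi,r)g(r)\,dr .
$$

If $\gamma=0$, then $\mathcal V$ is a Volterra operator of the second kind, hence an automorphism of $H^1$ and of $H^2$. The identity $(\mathcal Vg)'(0)-Z'(0)\mathcal Vg(0)=g'(0)$ shows that $y_s(0,0)=0$ corresponds to $g_0'(0)=0$.

If $\gamma>0$, then $g\mapsto(\mathcal Vg,g(0))$ is an isomorphism from $H^{j+1}$ onto $H^j\times\mathbb R$ for $j=1,2$. Since $\mathcal Vg(0)=\gamma_0g'(0)+g(0)$, the operator $\mathcal V$ maps $\{g\in H^{j+1}:g'(0)=0\}$ isomorphically onto $H^j$. So $S$ is an isomorphism in both cases.

By density, each $p\in H^n_{\rm loc}([-\tau,\infty))$ gives through (2.3) a function $y$ with the required regularity that solves the first two equations of (1.1). We have
$$
y_t+\sqrt d\,y_s=Z^{-1}\big(Y_t+Y_\xi-Z'Y/Z\big),
$$
and $\partial_t+\partial_\xi$ annihilates functions of $t-\xi$. At $\xi=\tau$, this expression therefore equals $c_*p^{(n-1)}(t+\tau)$, with $c_*>0$, plus a linear form in $p(t+\cdot)$ that is continuous on $C^{n-2}([-\tau,\tau])$. Thus (2.4) takes the form (2.5).

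Equation (2.5) is a linear retarded equation. It has a unique solution in $H^n_{\rm loc}$, which depends continuously on the data. Together with (2.3), this gives existence and (2.6).

For the difference of two solutions with the same data, $y_t+\sqrt{d(1)}\,y_s$ vanishes at $s=1$. Hence
$$
\frac12\frac{d}{dt}\Big(\int_0^1(y_t^2+dy_s^2)\,ds+\gamma d(0)y_t(0,t)^2\Big)=-\sqrt{d(1)}\,y_t(1,t)^2\le0,
$$
and uniqueness follows. ∎

Up to a linear feedback, the crane is thus a chain of $n$ integrators *together with its history over a time $2\tau$*. A delay feedback for the chain is a memoryless feedback for the crane.

## 3. Construction of the oscillation

In even dimension, a linear feedback without real eigenvalues makes all nonzero solutions oscillate. In odd dimension one more scalar oscillation is needed, and it has to come from the delay.

### 3.1. A scalar oscillator

Let $k:=e^{-1}(1+e^{-13})$, so that $1/e<k<1/2$. For $\psi\in C([-2,0])$, define

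$$
G(\psi):=-k\big(\psi(-1)-\max\psi^-\big)^++k\big(-\psi(-1)-\max\psi^+\big)^+ ,\tag{3.1}
$$

where the maxima are taken over $[-2,0]$. The map $G$ is Lipschitz, odd and positively homogeneous of degree one. It satisfies
$$
|G(\psi)|\le k|\psi(-1)|,\qquad \psi(-1)G(\psi)\le0,
$$
and $G(\psi)=-k\psi(-1)$ when $\psi$ does not change sign. We consider

$$
\dot\varphi(t)=G(\varphi[t]),\qquad t\ge0.\tag{3.2}
$$

The linear equation $\dot\varphi=-k\varphi(t-1)$ has arbitrarily fast oscillating solutions. The maxima in (3.1) remove them.

**Lemma 3.1.** *There are constants $\ell\ge14$, $T_1>2$ and $c>0$ such that every solution of (3.2) either vanishes on $[T_1-2,\infty)$, or has zeros $t_1<t_2<\cdots$, with $t_1\le T_1-2$, that satisfy the following.*

1. *We have $14\le t_{i+1}-t_i\le\ell$. The function $\varphi$ does not vanish on the intervals $(t_i,t_{i+1})$, and its signs on them alternate.*
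2. *With $m_i:=\max_{[t_i,t_{i+1}]}|\varphi|$, we have $c\,m_i\le m_{i+1}\le m_i$, and $|\varphi|\ge c\,m_i$ on $[t_i+\frac12,t_{i+1}-\frac12]$.*

*Proof.* Since $G$ is odd, it is enough to prove each claim below for one sign.

**Claim 1.** *There is $\ell$ such that $\varphi>0$ on $(\alpha,\beta)\subset\mathbb R_+$ implies $\beta-\alpha\le\ell$.*

This is the classical argument for the oscillation threshold $1/e$; see [8]. The function $\varphi$ is nonincreasing on $[\alpha+1,\beta]$, and $\dot\varphi=-k\varphi(t-1)$ on $[\alpha+2,\beta]$. Integrating over $[t,t+\frac12]$ gives

$$
\varphi(t)\ge\frac k2\,\varphi\big(t-\tfrac12\big),\qquad \alpha+2\le t\le\beta-\tfrac12.\tag{3.3}
$$

So $\varrho(t):=\varphi(t-1)/\varphi(t)$ is at most $4/k^2$ on $[\alpha+\frac52,\beta-\frac12]$.

On the other hand, $\varrho\ge1$ on $[\alpha+2,\beta)$, and $\varrho(t)=\exp\big(k\int_{t-1}^t\varrho\big)$ on $[\alpha+3,\beta)$. Using $e^u\ge eu$, we obtain by induction that $\varrho\ge(ek)^j$ on $[\alpha+2+j,\beta)$. As $ek>1$, the claim follows.

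Call *arch* an interval $(\alpha,\beta)\subset\mathbb R_+$ on which $\varphi\ne0$, with $\varphi(\alpha)=\varphi(\beta)=0$.

**Claim 2.** *On an arch, $|\varphi|$ is nondecreasing up to $\alpha+1$ and nonincreasing afterwards. Moreover, $\beta-\alpha\ge14$.*

First, $\dot\varphi(t)<0<\dot\varphi(t')$ is impossible when $|t-t'|\le1$. Indeed, (3.1) would then give
$$
\varphi(t-1)>\max_{[t-2,t]}\varphi^-\ge-\varphi(t'-1)>\max_{[t'-2,t']}\varphi^+\ge\varphi(t-1).
$$
On a positive arch, $\dot\varphi>0$ at times arbitrarily close to $\alpha$. Hence $\dot\varphi\ge0$ on $[\alpha,\alpha+1]$. We have already seen that $\dot\varphi\le0$ on $[\alpha+1,\beta]$.

Put $m:=\varphi(\alpha+1)$ and $D:=\beta-\alpha-1$, and define
$$
u(t):=\frac{e^t\varphi(\alpha+1+t)}m,\qquad w(t):=u(t)-\int_{t-1}^tu .
$$
Then $0\le u(t)\le e^t$ on $[-1,D]$, with $u(0)=1$ and $u(D)=0$. This gives $w(0)\ge e^{-1}$ and $w(D)\le0$. On $[0,D]$ we have $\dot u(t)\ge u(t)-ek\,u(t-1)$, so that
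$$
\dot w(t)\ge-e^{-13}u(t-1)\ge-e^{t-14}.
$$
It follows that $e^{D-14}\ge e^{-1}$, that is, $D\ge13$.

**Claim 3.** *There is $c>0$ such that, on an arch with maximum $m$, we have $|\varphi|\ge cm$ on $[\alpha+1,\beta-\frac12]$. An arch of the opposite sign starts at $\beta$, and*
$$
cm\le|\varphi(\beta+\tfrac12)|\le|\varphi(\beta+1)|\le m .
$$

Take a positive arch. Then $\varphi\ge(1-k)m$ on $[\alpha+1,\alpha+2]$, and at most $2\ell$ applications of (3.3) give the first assertion.

For $t\in[\beta,\beta+1]$ we have $\varphi(t-1)\ge0$. So $\varphi$ is nonincreasing and nonpositive there, and
$$
\frac d{dt}|\varphi(t)|=k\big(\varphi(t-1)-|\varphi(t)|\big)^+ .
$$
This yields $|\varphi(\beta+1)|\le km$. For $\beta\le t\le\beta+\frac12$, it also yields $|\varphi(t)|\ge(1-e^{-k(t-\beta)})\,\varphi(\beta-\frac12)$. The claim follows after decreasing $c$.

To conclude, Claim 1 provides a zero $\alpha_0\in[0,\ell]$. If $\varphi$ vanishes on $[\alpha_0,\alpha_0+1]$, it vanishes from then on, since $|\dot\varphi(t)|\le k|\varphi(t-1)|$. Otherwise an arch starts in $[\alpha_0,\alpha_0+1]$. We take for $t_1$ its right endpoint, set $T_1:=2\ell+3$, and apply the three claims to the successive arches. ∎

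### 3.2. Superposition with spirals

Fix an integer $J\ge0$. For $x=(\varphi,z)\in\mathbb R\times\mathbb C^J$, let
$$
\zeta(x):=\varphi+\sum_{j=1}^J\operatorname{Re}z_j,\qquad \lambda_j:=j+1+\frac{i\pi}{14}\quad(1\le j\le J).
$$

**Lemma 3.2.** *There are $T_2\ge T_1+20$ and $c_0>0$, depending only on $J$, with the following property. Let $x=(\varphi,z)$, where $\varphi$ solves (3.2) and $\dot z_j=\lambda_jz_j$. Assume that $R:=\|\varphi[T_1]\|+|z(T_1)|>0$. Then there is $t_*$ such that $[t_*-13,t_*+1]\subset[T_1,T_2]$ and*

$$
\zeta(x)\le-c_0R\ \text{ on }[t_*-13,t_*-\tfrac12],\qquad \zeta(x)\ge c_0R\ \text{ on }[t_*+\tfrac12,t_*+1].\tag{3.4}
$$

*Proof.* For $t\ge T_1$, let $M_0(t):=\|\varphi[t]\|$ and $M_j(t):=|z_j(t)|$. Discard the indices for which $M_j$ vanishes identically. By Lemma 3.1, the remaining functions are positive, and

$$
M_j(t')\le C(D)\,M_j(t)\qquad\text{whenever }|t-t'|\le D.\tag{3.5}
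$$

Each remaining term of $\zeta(x)$ has alternating arches of lengths between $14$ and $\ell$. An interval $I\subset[T_1,\infty)$ of length $3\ell+1$ therefore contains a negative arch of that term, together with the next unit of time. Let $t_*$ be the end of this arch. By Lemma 3.1 and (3.5), the $j$-th term alone satisfies (3.4) with $c_1\max_IM_j$ in place of $c_0R$, where $c_1>0$ depends only on $J$.

Since $|\dot\varphi|\le M_0$, the function $e^{-t}M_0(t)$ is nonincreasing. Thus, for $j'<j$, the function $\log(M_j/M_{j'})$ increases at a rate of at least one. Put $Q:=1+2J/c_1$. The times at which $Q^{-1}\le M_j/M_{j'}\le Q$ form an interval of length at most $2\log Q$.

There are at most $(J+1)^2$ such intervals. If $T_2$ is large enough in terms of $J$, some interval $I\subset[T_1,T_2]$ of length $3\ell+1$ avoids all of them. On $I$, one function $M_j$ exceeds $Q$ times each of the others. The other terms of $\zeta(x)$ then contribute at most $\frac12c_1\max_IM_j$ in total.

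Finally, $M_j$ is the largest of the functions on $I$. So (3.5), with $D=T_2-T_1$, bounds $\max_IM_j$ from below by a constant times $R$. ∎

## 4. Finite-time stabilization of the ODE

### 4.1. A model system and its feedback law

Let $n\ge1$ be arbitrary and $J:=\lfloor n/2\rfloor$. For odd $n$, consider the system with state $x=(\varphi,z)\in\mathbb R\times\mathbb C^J\simeq\mathbb R^n$ and real input $v$,

$$
\dot\varphi=v,\qquad \dot z_j=\lambda_jz_j+\kappa v+P_j(x,v)\quad(1\le j\le J).\tag{4.1}
$$

For even $n$ we keep only the equations for $z$, and we read $\varphi$ and $G$ as zero in everything that follows.

Here $0<\kappa\le1$. The perturbation $P$ vanishes at the origin and is globally Lipschitz with constant $\delta\le\kappa$. We write (4.1) as $\dot x=A_*x+b_*v+P(x,v)$. The real pair $(A_*,b_*)$ is controllable, because $A_*$ has simple eigenvalues and the input acts on every mode.

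We call $v=G(\varphi[t])$ the *default law*. The feedback adds a correction to it, which is defined in two steps.

*Detection.* For a continuous path $x$, let

$$
\mu(t):=\frac{\Big(\min\big\{\zeta(x(t)),\ \min_{[t-10,t-2]}\big(-\zeta(x)\big)\big\}\Big)^+}{\max_{[t-10,t]}|x|},\tag{4.2}
$$

with $0/0:=0$. The function $\mu$ is bounded by a constant that depends only on $n$. It is positive exactly when $\zeta(x(t))>0$ and $\zeta(x)<0$ on $[t-10,t-2]$. Like a marker word in symbolic dynamics, this pattern excludes most of its own translates:

$$
\mu(t)>0\ \text{ and }\ \mu(t')>0\quad\Longrightarrow\quad|t-t'|<2\ \text{ or }\ |t-t'|>10.\tag{4.3}
$$

A history $\psi\in C([-17,0];\mathbb R^n)$ determines $\mu$ on $[-7,0]$. With a gain $K>0$ to be chosen, define its *mass*, *strength* and *center* by

$$
\nu:=\int_{-7}^0\mu,\qquad\sigma:=\min\{1,(K\nu-1)^+\},\qquad t_0:=\frac1\nu\int_{-7}^0t\,\mu(t)\,dt.\tag{4.4}
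$$

If $\nu=0$, we take any $t_0\in[-7,0]$.

*Maneuver.* Fix a smooth function $\chi$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. By controllability, we can also fix $\eta\in C_c^\infty((2,3);\mathbb R^n)$ such that
$$
\int_2^3e^{(3-t)A_*}b_*\,\eta(t)^{\mathsf T}\,dt=I_n .
$$

Let $\omega:=\psi|_{[-9,-7]}$. Let $\bar x$ be the continuation of $\omega$ for $t\ge-7$ by (4.1) under the default law, and let $\bar v$ be its input. Let $x^\sharp$ be the continuation of $\omega$ by (4.1) under the input

$$
v^\sharp(t):=\big(1-\sigma\chi(t-t_0)\big)\bar v(t)+a\cdot\eta(t-t_0),\tag{4.5}
$$

where $a\in\mathbb R^n$ is determined by the condition

$$
x^\sharp(t_0+3)=(1-\sigma)\,\bar x(t_0+3).\tag{4.6}
$$

The feedback is

$$
F_*(\psi):=G(\psi_\varphi|_{[-2,0]})+E(\omega,\sigma,t_0),\qquad E(\omega,\sigma,t_0):=v^\sharp(0)-G(\varphi^\sharp[0]),\tag{4.7}
$$

where $\psi_\varphi$ is the $\varphi$-component of $\psi$.

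**Lemma 4.1.** *If $\delta$ is small enough in terms of $n$ and $\kappa$, then $F_*$ is well defined and globally Lipschitz for every $K>0$, and $F_*(0)=0$. The correction $E$ vanishes unless $\sigma>0$ and $-5<t_0<-2$.*

*Proof.* By the choice of $\eta$, the vector $x^\sharp(t_0+3)$ is the sum of $a$, of a term independent of $a$, and of
$$
\int_{t_0+2}^{t_0+3}e^{(t_0+3-t)A_*}P(x^\sharp,v^\sharp)\,dt .
$$
By Gronwall's lemma, this integral is Lipschitz in $a$ with constant $C\delta$. We require $C\delta\le1/2$. Then (4.6) is a fixed point equation for a contraction, and it has a unique solution.

If $\sigma=0$, that solution is $a=0$, and $E=0$. In all cases $(x^\sharp,v^\sharp)=(\bar x,\bar v)$ up to time $t_0+2$, so $E=0$ if $t_0\ge-2$. Since $\dot\varphi=v$, relations (4.5)-(4.6) also give

$$
\varphi^\sharp=(1-\sigma)\bar\varphi,\qquad v^\sharp=(1-\sigma)\bar v\qquad\text{on }[t_0+3,\infty).\tag{4.8}
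$$

By the homogeneity of $G$, it follows that $E=0$ if $t_0\le-5$.

We now regard $\omega$, $\sigma\in[0,1]$ and $t_0\in[-7,0]$ as independent variables. On $[-7,3]$, the functions $\bar x$ and $\bar v$ are Lipschitz in $\omega$. The vector $a$, the two inputs, the two trajectories and their time derivatives are all bounded by $C\|\omega\|$.

Freeze $a$ within this bound. Then $v^\sharp$, $x^\sharp$ and both sides of (4.6) are Lipschitz in $\omega$ with constant $C$, and Lipschitz in $(\sigma,t_0)$ with constant $C\|\omega\|$. The fixed point of a contraction inherits these estimates. Therefore

$$
|E(\omega,\sigma,t_0)-E(\omega',\sigma',t_0')|\le C\|\omega-\omega'\|+C\|\omega\|\big(|\sigma-\sigma'|+|t_0-t_0'|\big).\tag{4.9}
$$

Take two histories $\psi$ and $\psi'$. For $t\in[-7,0]$, the interval $[t-10,t]$ contains $[-9,-7]$. So the denominator in (4.2) for $\psi$ is at least $\|\omega\|$. The numerator and the denominator are Lipschitz in the history, and their quotient is bounded. Hence
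$$
\|\omega\|\,|\mu(t)-\mu'(t)|\le C\|\psi-\psi'\| .
$$
The same bound follows for $\|\omega\|\,|\sigma-\sigma'|$. It also holds for $\|\omega\|\,|t_0-t_0'|$ when both strengths are positive, since both masses then exceed $1/K$. If one strength is zero, its center does not affect $E$, and we may take $t_0=t_0'$ in (4.9). Thus $F_*$ is globally Lipschitz. ∎

### 4.2. The closed loop

**Proposition 4.2.** *There are positive constants $\kappa$, $K$, $\delta$ and $T_*$, depending only on $n$, such that every solution of (4.1) with $v=F_*(x[t])$ vanishes for $t\ge T_*$.*

*Proof.* Solutions exist globally and are unique, by Lemma 4.1. Fix one, and let $\mu$ be given by (4.2) for $t\ge-7$.

By (4.3), the set $\{\mu>0\}$ splits into *clusters*. Two points of one cluster are less than $2$ apart, and points of different clusters are more than $10$ apart. Each cluster has a mass, a strength $\sigma$ and a center $t_0$, defined as in (4.4) by integrating over the whole cluster. The cluster lies in $(t_0-2,t_0+2)$, and distinct centers are more than $10$ apart. In particular,

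$$
\mu=0\quad\text{on }[t_0+2,t_0+3].\tag{4.10}
$$

**Claim 1.** *The correction vanishes outside the intervals $(t_0+2,t_0+5)$.*

At time $t$, at most one cluster meets $[t-7,t]$. If it lies entirely in this interval, Lemma 4.1 gives the claim. If it has a point after $t$, its visible part lies after $t-2$. If it has a point before $t-7$, its visible part lies before $t-5$. In these last two cases, Lemma 4.1 shows that the correction is zero.

Some time in $[10,13]$ belongs to none of the intervals $(t_0+2,t_0+5)$. We make it the new origin of time, so that the closed-loop equation holds on $[-10,\infty)$. Only the clusters with $t_0+2\ge0$ act at positive times. We call them *late*.

**Claim 2.** *For a late cluster, let $\bar x$ be the default continuation of $x$ from time $t_0+2$, and let $x^\sharp$ be the corresponding maneuver (4.5)-(4.6). Then $x=x^\sharp$ on $[t_0+2,t_0+5]$. If $\sigma=1$, then $x=0$ on $[t_0+3,\infty)$.*

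By Claim 1, the default law is in force on $[t_0-5,t_0+2]$. For $t\in[t_0+2,t_0+5]$, the time $t-7$ belongs to this interval, and $[t-7,t]$ contains the whole cluster. At all these times $t$, the feedback therefore computes the same $\sigma$, $t_0$, $\bar x$ and $x^\sharp$, when these are expressed in absolute time. The applied input is
$$
v(t)=G(\varphi[t])+v^\sharp(t)-G(\varphi^\sharp[t]).
$$
Both $x$ and $x^\sharp$ solve the resulting delay equation, and they agree on $[t_0,t_0+2]$. So they coincide.

If $\sigma=1$, then $x=0$ on $[t_0+3,t_0+5]$ by (4.6) and (4.8). The default law keeps $x$ at zero until the next correction starts. That correction would have to be preceded by a new cluster, on which $\zeta(x)>0$. So there is none, and the claim is proved.

It remains to treat the solutions for which

$$
\text{every late cluster with }t_0\le T_2+2\text{ has }\sigma<1.\tag{4.11}
$$

For $0\le t\le T_2$, let $\Gamma(t)>0$ be the product of the factors $1-\sigma$ over the late clusters with $t_0+3\le t$. Set
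$$
\tilde x(t):=\begin{cases}\bar x(t)/\Gamma(t)&\text{on the intervals }[t_0+2,t_0+3),\\ x(t)/\Gamma(t)&\text{elsewhere in }[0,T_2],\end{cases}
$$
and $\tilde x:=x$ on $[-2,0]$. By (4.6), the function $\tilde x=(\tilde\varphi,\tilde z)$ is continuous.

**Claim 3.** *On $[0,T_2]$, the function $\tilde\varphi$ solves (3.2), and almost everywhere*

$$
|\dot{\tilde z}_j-\lambda_j\tilde z_j|\le2\kappa\big(|\tilde x|+\|\tilde\varphi[t]\|\big).\tag{4.12}
$$

We argue by induction over the late clusters. Up to the first correction, $\tilde x=x$ follows the default law.

For a given cluster, let $\Gamma_-$ be the value of $\Gamma$ just before $t_0+3$. By Claim 2 and (4.8), $\tilde\varphi=\bar\varphi/\Gamma_-$ on $[t_0,t_0+5]$. So $\tilde\varphi$ solves (3.2) on $[t_0+2,t_0+5]$. From $t_0+5$ until the next correction, we have $\varphi[t]=(1-\sigma)\Gamma_-\tilde\varphi[t]$ and the default law applies. So (3.2) holds there as well.

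On each of these pieces, $\Gamma\tilde x$ solves (4.1) with the input $\Gamma G(\tilde\varphi[t])$, away from the jumps of $\Gamma$. Dividing by $\Gamma$ and using $|P(x,v)|\le\kappa(|x|+|v|)$, we obtain (4.12). This proves the claim.

Let $R:=\|\tilde\varphi[T_1]\|+|\tilde z(T_1)|$. Compare $\tilde x$ with $x^*:=(\tilde\varphi,z^*)$, where $z_j^*(t):=e^{\lambda_j(t-T_1)}\tilde z_j(T_1)$. Gronwall's lemma gives

$$
|\tilde x|\le C_1R,\qquad|\zeta(\tilde x)-\zeta(x^*)|\le C_1\kappa R\qquad\text{on }[T_1,T_2].\tag{4.13}
$$

The constant $C_1$ depends only on $n$, and not on $\kappa$, $K$ or $\delta$. We may therefore fix
$$
\kappa:=\min\Big\{1,\frac{c_0}{2C_1}\Big\},\qquad K:=\frac{8C_1}{c_0},
$$
and then $\delta\le\kappa$ as in Lemma 4.1. Note also that, by (4.10),

$$
\mu(t)>0\ \Longrightarrow\ \zeta(\tilde x(t))>0,\qquad 0\le t\le T_2.\tag{4.14}
$$

Suppose that $R>0$. Lemma 3.2, applied to $x^*$, and (4.13) show that $\tilde x$ satisfies (3.4) with $c_0/2$ in place of $c_0$. By (4.14), no cluster meets $[t_*-13,t_*-\frac12]$. So every center satisfies $t_0\le t_*-13$ or $t_0\ge t_*-\frac12$.

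It follows that $x=\Gamma\tilde x$ on $[t_*-10,t_*+1]$, with $\Gamma$ constant. Formula (4.2) then gives $\mu\ge c_0/(2C_1)$ on $[t_*+\frac12,t_*+1]$. This interval lies in a late cluster with $t_0\le T_2+2$ and with mass at least $c_0/(4C_1)=2/K$. That cluster has strength $1$, which contradicts (4.11).

Hence (4.11) forces $R=0$. Then $\tilde x$ and $\mu$ vanish on $[T_1,T_2]$, so $x=0$ on $[T_1+3,T_2]$. This interval has length at least $17$, so $x$ stays at zero afterwards.

If (4.11) fails, Claim 2 gives $x=0$ for $t\ge T_2+5$. Returning to the original time, we can take $T_*:=T_2+18$. ∎

### 4.3. General finite-dimensional systems

Let $f$ be of class $C^1$ near the origin of $\mathbb R^n\times\mathbb R^q$, with $f(0,0)=0$. Put $A:=\partial_xf(0,0)$ and $B:=\partial_uf(0,0)$. We consider

$$
\dot x(t)=f\big(x(t),F(x[t])\big),\qquad F:C([-h,0];\mathbb R^n)\to\mathbb R^q,\quad F(0)=0.\tag{4.15}
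$$

**Theorem 4.3.** *The following are equivalent.*

1. *The pair $(A,B)$ is controllable.*
2. *For all $h>0$ and $T>0$, some globally Lipschitz $F$ makes (4.15) locally stable in time $T$.*
3. *For some $h>0$ and $T>0$, some $F$ that is Lipschitz near $0$ makes (4.15) locally stable in time $T$.*

*If $f$ is linear and $(A,B)$ is controllable, the feedback in 2 can be chosen positively homogeneous of degree one and such that the stability is global.*

*Proof.* Assume 1. Choose $\varepsilon>0$ with $17\varepsilon\le h$ and $\varepsilon T_*\le T$. Taking $\varepsilon$ as the unit of time replaces $f$ by $\varepsilon f$.

By Heymann's lemma [11], a linear state feedback makes the linearization controllable by a single scalar input. By pole placement, a further linear feedback gives it the characteristic polynomial of $A_*$. Two controllable single-input pairs with the same characteristic polynomial are similar. After a linear change of coordinates, the system therefore reads
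$$
\dot x=A_*x+b_*v'+P'(x,v'),
$$
where $P'$ is $C^1$ and vanishes at the origin together with its differential.

For odd $n$, we take the right-hand side of the equation for $\varphi$ as the new input $v$. By the implicit function theorem, this is a local $C^1$ change of input that is tangent to the identity. For even $n$, we take $v:=v'$. Near the origin we obtain (4.1) with $DP(0,0)=0$. The original control is a $C^1$ function $u=\mathcal U(x,v)$.

Let $\Pi$ be the projection onto a small closed ball around the origin of $\mathbb R^{n+1}$, on which $\|DP\|\le\delta$. Apply Proposition 4.2 with $P\circ\Pi$ in place of $P$, and set
$$
F(\psi):=\mathcal U\big(\Pi(\psi(0),F_*(\psi))\big).
$$
This map is globally Lipschitz. By Gronwall's lemma and Proposition 4.2, the solutions of the truncated system satisfy $|x(t)|+|v(t)|\le C\|x[0]\|$ for all $t\ge0$. For small initial histories they stay in the ball, and so they solve the original system. This proves 2.

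If $f$ is linear, then $P=0$, the map $\mathcal U$ is linear, and no truncation is needed. In that case $F_*$ is positively homogeneous of degree one, because $\mu$ is invariant under positive scaling.

Clearly 2 implies 3. Finally, assume 3 and suppose that $(A,B)$ is not controllable. There are then $\lambda\in\mathbb C$ and a nonzero complex row vector $w$ such that $wA=\lambda w$ and $wB=0$. Take a constant initial history $\varepsilon x^0$ with $wx^0\ne0$. On $[0,T]$, the state and the control are $O(\varepsilon)$. Therefore
$$
wx(T)=\varepsilon e^{\lambda T}wx^0+o(\varepsilon),
$$
which is nonzero for small $\varepsilon>0$. This is a contradiction. ∎

**Remark 1.** For $f(x,u)=u$ and $n=1$, the theorem gives a globally Lipschitz $F:C([-1,0])\to\mathbb R$ such that every solution of the autonomous equation $\dot x=F(x[t])$ vanishes for $t\ge1$.

## 5. Finite-time stability of the complete system

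We now return to the crane.

**Theorem 5.1.** *Let $d\in C^\infty([0,1])$ be positive, let $\gamma\ge0$, and let $T>2\tau$. There is a globally Lipschitz map $\mathcal F:\mathcal H\to\mathbb R$, positively homogeneous of degree one, such that (1.1) with the feedback*

$$
U(t)=-\sqrt{d(1)}\,\dot\theta(t)+\mathcal F(\mathbf y(t))\tag{5.1}
$$

*is well posed in $\mathcal H$ and stable in time $T$. Moreover, the following hold for some $C>0$.*

1. *Any two solutions satisfy*
$$
\sup_{t\ge0}\|\mathbf y(t)-\tilde{\mathbf y}(t)\|_{\mathcal H}+\|U-\tilde U\|_{L^2(\mathbb R_+)}\le C\|\mathbf y(0)-\tilde{\mathbf y}(0)\|_{\mathcal H}.
$$
2. *Replace $\mathcal F(\mathbf y(t))$ in (5.1) by $\mathcal F(\mathbf y(t)+\mathbf e_1(t))+e_2(t)$, where $\mathbf e_1\in L^2_{\rm loc}(\mathbb R_+;\mathcal H)$ and $e_2\in L^2_{\rm loc}(\mathbb R_+)$. The system remains well posed, and for every initial state and every $t\ge T$,*
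$$
\|\mathbf y(t)\|_{\mathcal H}\le C\big(\|\mathbf e_1\|_{L^2(t-T,t;\mathcal H)}+\|e_2\|_{L^2(t-T,t)}\big).
$$

*Proof.* Apply Theorem 4.3 to the chain of $n$ integrators, with the delay $2\tau$ and the settling time $T-2\tau$. Let $F$ be the resulting global feedback. For $p\in H^n(-\tau,\tau)$, define
$$
\mathcal F(Sp):=\Lambda(p)+c_*F\big((p,\dot p,\dots,p^{(n-1)})(\tau+\cdot)\big).
$$
The map $S$ is an isomorphism, and $H^n$ embeds in $C^{n-1}$. So $\mathcal F$ is globally Lipschitz and positively homogeneous on $\mathcal H$.

With or without perturbations, the closed loop is a fixed point equation $W=\mathcal TW$ for the input in (1.2). By (2.6), on bounded time intervals,

$$
|\mathcal TW(t)-\mathcal T\tilde W(t)|^2\le C\int_0^t|W-\tilde W|^2.\tag{5.2}
$$

Picard iteration gives a unique fixed point in $L^2_{\rm loc}$.

Without perturbations, (2.5) says that $x(t):=(p,\dots,p^{(n-1)})(t+\tau)$ solves the chain of integrators with the input $F(x[t])$. Hence $p=0$ on $[T-\tau,\infty)$, and $\mathbf y(t)=0$ for $t\ge T$. Assertion 1, and with it Lyapunov stability, follows from (2.6) and Gronwall's lemma on $[0,T]$.

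For assertion 2, write $W=\mathcal F(\mathbf y)+e$, where $|e|\le C\|\mathbf e_1\|_{\mathcal H}+|e_2|$. Compare $\mathbf y$ with the unperturbed solution that has the same value at time $t-T$. The latter vanishes at time $t$. By (2.6) and Gronwall's lemma, the difference at time $t$ is at most $C\|e\|_{L^2(t-T,t)}$. ∎

**Remark 2.** If the cable is replaced by finitely many rigid links, no memoryless Lipschitz feedback stops the crane in finite time, by backward uniqueness for ODEs. Theorem 5.1 thus depends on the distributed nature of the cable.

The state can also be replaced by a finite record of the measurements at the platform. Let $\mathcal M:=H^2(-2\tau,0)\times H^1(-2\tau,0)$.

**Corollary 5.2.** *Let $T$ and $\mathcal F$ be as in Theorem 5.1. There is a bounded linear map $\mathcal O:\mathcal M\to\mathcal H$ such that (1.1)-(1.2), with*
$$
W(t)=\mathcal F\big(\mathcal O(X_{\rm p}[t],\theta[t])\big),
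$$
*has a unique solution for every initial state and every initial record in $\mathcal M$ that matches $X_{\rm p}(0)$, $\dot X_{\rm p}(0)$ and $\theta(0)$. This solution vanishes for $t\ge T+2\tau$, and it is bounded in $\mathcal H$ by a constant times the norm of these data.*

*Proof.* Apply the analogue of (2.2) from the end $\xi=\tau$, with the record on $[t-2\tau,t]$ as Cauchy data. This gives a pair in $H^2\times H^1$ at time $t-\tau$, which depends boundedly on the record. Project it orthogonally onto $\mathcal H$. Then propagate it for a time $\tau$ by Proposition 2.1, using the recorded input $\ddot X_{\rm p}+\sqrt{d(1)}\,\dot\theta$. This defines $\mathcal O$.

By uniqueness for these two problems, every solution satisfies $\mathcal O(X_{\rm p}[t],\theta[t])=\mathbf y(t)$ for $t\ge2\tau$. Estimate (2.6) again gives (5.2), hence well-posedness and a linear bound on $[0,2\tau]$. From time $2\tau$ on, the feedback coincides with (5.1). ∎

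## 6. Sharpness of the results

**Proposition 6.1.**

1. *Neither (4.15) nor the crane with (5.1) is locally stable in any time $T$ if $F$, respectively $\mathcal F$, is Fréchet differentiable at $0$.*
2. *If $T\le2\tau$, there are arbitrarily small states in $\mathcal H$ that no input $W\in L^2(0,T)$ brings to rest at time $T$.*
3. *There are arbitrarily small states in $\mathcal H$ from which no solution of (1.1)-(1.2) with bounded $U$ reaches rest in finite time.*

*Proof.* 1. Suppose that the system is locally stable in time $T$. Multiply an initial datum by $\varepsilon$, divide the solution by $\varepsilon$, and let $\varepsilon\to0$. By Gronwall's lemma, the limit on bounded intervals solves the linearized closed loop. So all solutions of that linear system vanish for $t\ge T$.

We rule this out by a classical argument; see [10] for background. For (4.15), the characteristic function is
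$$
\Delta(\lambda)=\det\big(\lambda I-A-B\,DF(0)(e^{\lambda\cdot}I)\big).
$$
For the crane, (2.5) gives $\Delta(\lambda)=\lambda^n-\mathcal L(e^{\lambda\cdot})$, where $\mathcal L$ is a continuous linear form on $H^n(-2\tau,0)$. In particular, $\mathcal L(e^{\lambda\cdot})=O(\lambda^{n-1/2})$ as $\lambda\to+\infty$.

In both cases $\Delta$ is entire of exponential type, and $\Delta(\lambda)\sim\lambda^n$ as $\lambda\to+\infty$. If $\Delta$ had no zero, Hadamard's theorem would give $\Delta(\lambda)=e^{a\lambda+b}$, which contradicts this behavior. A zero of $\Delta$ yields a nonzero exponential solution. Its real or imaginary part does not vanish on $[T,\infty)$.

2. Choose the initial state $Sp$ with $p(\tau)\ne0$. If $\mathbf y(T)=0$, then $p$ vanishes on $[T-\tau,T+\tau]$. This interval contains $\tau$, a contradiction.

3. By (2.3), $U(t)$ equals a nonzero multiple of $p^{(n)}(t+\tau)+(-1)^np^{(n)}(t-\tau)$ plus a continuous function. Suppose that $U$ is bounded and that $\mathbf y(T)=0$. Going backwards from $[T-\tau,T+\tau]$ in steps of $2\tau$, we find that $p^{(n)}$ is bounded on $(-\tau,\tau)$. It suffices to choose an initial state for which this fails. ∎

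Thus the condition $T>2\tau$ is exact, and Lipschitz continuity cannot be upgraded to differentiability at the origin. Assertion 3 shows that a term which is unbounded on $\mathcal H$, such as the angular velocity in (5.1), is needed.

## 7. Conclusions and future works

With an arbitrarily short memory, a system with controllable linearization can be locally stabilized in finite time without an external clock and without any loss of Lipschitz continuity. For the linear crane model, the cable provides this memory. The closed loop then stops every motion in any prescribed time larger than $2\tau$, and it responds to perturbations with a linear gain.

Our results are existence theorems. The Lipschitz constants produced by the proofs are very large, and we have not simulated the feedback. It would be useful to find the smallest Lipschitz constant compatible with a given delay and settling time, and to find a simpler law of the same kind. Another open question is whether every null controllable infinite-dimensional linear system, such as the heat equation, can be stabilized in finite time by a time-invariant Lipschitz delay feedback.
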